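\documentclass{article}
\usepackage[letterpaper,textwidth=5.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathsf B}
\newcommand{\D}{\mathsf D}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Q}{\mathcal Q_J}
\newcommand{\jv}{\langle v\rangle}

\title{On the sharp trade-off between stability and conservation for closures of the asymmetrically-weighted Hermite method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V_N$ be the span of the first $N+1$ asymmetrically-weighted (AW) Hermite functions. On $V_N$, the Petrov--Galerkin discretization of the Vlasov equation keeps the mass, momentum and energy equations exact, while the Galerkin discretization conserves the $L^2$ norm. Their matrices differ only in the last column. We study all choices of this column. For each one, we compute the worst rate at which the $L^2$ norm can grow in a prescribed electric field. We prove that, among the columns that keep the first $K$ moment equations exact, $2\le K\le N+1$, the smallest rate is comparable to $(K+\log N)/\sqrt N$, with absolute constants. For $K=3$ and large $N$, an explicit column attains this order.

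As an application, we obtain a time-continuous Fourier--Hermite scheme with a fixed basis that conserves mass, momentum and energy exactly for the Vlasov--Poisson (VP) system. In one dimension it is stable up to times of order $N^{1/4}(\log N)^{-3/4}$ for data bounded in a weighted $L^2$ norm, and it converges spectrally to smooth solutions if the Fourier cut-off is at least $\sqrt{N+1}$. A second column gives a conservative scheme that converges spectrally to smooth solutions in every dimension, if the cut-off is at most $N+1$.
\end{abstract}

\tableofcontents

\section{Introduction}

Hermite functions are a standard basis for spectral methods on the real line. We work with the AW Hermite functions
\[
\psi_m(v)=\bigl(m!\sqrt{2\pi}\bigr)^{-1/2}He_m(v)\,e^{-v^2/2},\qquad m\ge0,
\]
where $He_m$ is the monic Hermite polynomial for the weight $e^{-v^2/2}$. They are orthonormal for the weight $e^{v^2/2}$. This is the case $T=2$ of the scaled functions in \cite{DaiGram}. Other values of $T$ follow by rescaling $v$, which multiplies the growth rates below by $\sqrt{2/T}$. Throughout the paper,
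\[
n=N+1\ge2,\qquad V_N=\operatorname{span}(\psi_0,\dots,\psi_N),\qquad \T=\R/2\pi\mathbb Z .
\]

When $f=\sum_{m\le N}u_m(t,x)\psi_m(v)$ is inserted in the Vlasov equation
\[
\partial_tf+v\,\partial_xf+E\,\partial_vf=0,\qquad (x,v)\in\T\times\R,
\]
exactly one term falls outside $V_N$. Redistributing it along a vector $z=(z_0,\dots,z_N)\in\R^n$ gives the system
\begin{equation}\label{eq:system}
\partial_tu_m+\partial_x\bigl(\sqrt m\,u_{m-1}+\sqrt{m+1}\,u_{m+1}\bigr)-\sqrt m\,Eu_{m-1}
=z_m\sqrt n\,(\partial_xu_N-Eu_N)
\end{equation}
for $0\le m\le N$, with $u_{-1}=u_{N+1}=0$. The vector $z$ affects only the last column of the two matrices of the system, and we call it a \emph{closure}. The classical Petrov--Galerkin method is $z=0$. It was shown in \cite{DaiDespres,DaiGalerkin,DaiGram} that the $L^2$ Galerkin method is also of this form. Its closure is a column of the Gram kernel matrix of \cite{DaiGram}:
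\begin{equation}\label{eq:zG}
z^G_m=\sqrt{\frac{n!}{m!}}\,\frac1{4^k\,k!}\quad\text{if }m=n-2k,\qquad z^G_m=0\quad\text{if $n-m$ is odd}.
\end{equation}

A closure has \emph{order} $K$ if $z_0=\dots=z_{K-1}=0$. The first $K$ moment equations are then exact, and order three gives conservation of mass, momentum and energy. Its \emph{growth rate} $\mu(z)$ is the best exponent in a bound
\[
\|f(t)\|_{L^2}\le C\exp\Bigl(\mu\int_0^t\|E(s)\|_\infty\,ds\Bigr)\|f(0)\|_{L^2}
\]
valid for all prescribed fields $E$ (Definition~\ref{def:rate}). The Petrov--Galerkin closure has order $n$ and, as we shall see, a growth rate of size $\sqrt n$. The Galerkin closure has growth rate zero and order at most one.

Our aim is to find the best compromise between these extremes. The main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:law}
\frac1{82}\,\frac{K+\log n}{\sqrt n}\ \le\ \inf_{z\text{ of order }K}\mu(z)\ \le\ 20\,\frac{K+\log n}{\sqrt n},
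\qquad 2\le K\le n .
\end{equation}
The upper bound holds with prefactor $C=3$ in a weighted norm that dominates the $L^2$ norm. Thus a bounded growth rate is compatible with $O(\sqrt N)$ exact moment equations, and with no more. The three physical conservation laws cost a rate of order $\log N/\sqrt N$, logarithm included. For large $N$ this order is attained by multiplying \eqref{eq:zG} by a geometric factor and deleting its first three entries (Theorem~\ref{thm:explicit}).

The question comes from plasma simulation. Holloway \cite{Holloway} observed that the symmetrically-weighted (SW) Hermite method is $L^2$ stable but not fully conservative, whereas the AW method is conservative but has no $L^2$ bound. See also \cite{SchumerHolloway,KormannYurova,FunaroManzini}. Issan et al.\ \cite{Issan} showed that no prescription of the first neglected SW coefficient restores all three conservation laws. With a fixed basis, convergence for the one-dimensional VP system is known for SW methods \cite{MFD,ZWJ} and for a Galerkin method with polynomial weights \cite{DaiConv}. These works do not provide the three conservation laws together. Bessemoulin-Chatard and Filbet \cite{BF1,BF2} obtained conservation, global stability and convergence, in one dimension and for solutions with Gaussian decay. Their basis changes in time according to the computed field.

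We show that a fixed basis suffices for exact conservation together with convergence, and that only algebraic decay in $v$ is needed. Theorem~\ref{thm:conv} proves this for sufficiently smooth solutions, under a mild relation between the two cut-offs. It covers the explicit closure in one dimension, and a second closure in every dimension. For data without smoothness, Proposition~\ref{prop:nonlinear} gives nonlinear stability in one dimension up to a time that tends to infinity with $N$. Unlike the bound of \cite{BF1}, it is not global for fixed $N$.

Several ingredients are borrowed. The differentiation matrix of Lemma~\ref{lem:nodal} is classical \cite{Calogero}, and its diagonal is the force in Stieltjes' electrostatic description of the Hermite zeros \cite[\S6.7]{Szego}. Enforcing moments by a correction of least norm is a known device \cite{Gamba,PareschiRey}. Polynomially weighted Galerkin projections are used in \cite{DaiConv}. Deleting the first entries of $z^G$ was suggested as a practical shortcut in \cite[Remark 5.9]{DaiDespres}. Remark~\ref{rem:deletion} explains why we damp the column first.

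Section~\ref{sec:hermite} fixes the notation. Section~\ref{sec:rate} computes the growth rate of an arbitrary closure, and Section~\ref{sec:lower} bounds it from below. Section~\ref{sec:upper} constructs the stable conservative closures and proves \eqref{eq:law}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemmas} contains two technical lemmas, and Appendix~\ref{app:vp} treats the VP system.

\section{Hermite functions and closures}\label{sec:hermite}

We write $\|\cdot\|$ for the $L^2$ norm, in the variables that are clear from the context. We set $\|g\|_w=\|w^{1/2}g\|$ and $\jv=(1+|v|^2)^{1/2}$. Except in Definition~\ref{def:rate} and Proposition~\ref{prop:rate}, constants $C$ do not depend on $N$.

The space $V_N$ consists of the functions $q(v)e^{-v^2/2}$ with $\deg q\le N$. It is also spanned by the $L^2$-orthonormal Hermite functions $\phi_0,\dots,\phi_N$. We use the classical identities \cite{Szego}
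\begin{gather}
v\psi_m=\sqrt m\,\psi_{m-1}+\sqrt{m+1}\,\psi_{m+1},\qquad \psi_m'=-\sqrt{m+1}\,\psi_{m+1},\label{eq:rec}\\
\sum_{m\ge0}\frac{\psi_m\zeta^m}{\sqrt{m!}}=\frac{e^{-(v-\zeta)^2/2}}{(2\pi)^{1/4}},\qquad
\sum_{m\ge0}\frac{\phi_m\zeta^m}{\sqrt{m!}}=\frac{e^{-v^2/2+\sqrt2\,v\zeta-\zeta^2/2}}{\pi^{1/4}},\label{eq:gen}
\end{gather}
and $-\phi_m''+v^2\phi_m=(2m+1)\phi_m$. The last one gives
\begin{equation}\label{eq:osc}
\|g'\|^2+\|vg\|^2\le(2N+1)\|g\|^2,\qquad g\in V_N .
\end{equation}

For an integer $m\ge0$, let $\mathcal H^m$ be the space of functions on $\T^d\times\R^d$ with finite norm
\[
\|g\|_{\mathcal H^m}=\|(1-\Delta_x-\Delta_v+|v|^2)^{m/2}g\|.
\]
This norm is equivalent to the sum of the norms $\|v^a\partial_v^b\partial_x^cg\|$ over $|a|+|b|+|c|\le m$; see \cite{BT}. Let $\mathcal P_N$ and $\Q$ be the $L^2$ projections on $V_N^{\otimes d}$ and on the trigonometric polynomials of degree at most $J$ in each variable. Expansion in eigenfunctions gives
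\begin{equation}\label{eq:approx}
\|g-\Q\mathcal P_Ng\|_{\mathcal H^k}\le\max(J^{-1},n^{-1/2})^{m-k}\|g\|_{\mathcal H^m},\qquad 0\le k\le m.
\end{equation}
For functions of $v$ alone, the same bound holds without $J$.

To a closure $z$ we attach the function $r=\psi_n+\sum_{m\le N}z_m\psi_m$. Conversely, every element of $V_{N+1}\setminus V_N$ is a multiple of exactly one such $r$. Let $\Pi$ be the projection of $V_{N+1}$ onto $V_N$ along $r$, and set
\[
\B g=\Pi(vg),\qquad \D g=\Pi(g'),\qquad g\in V_N .
\]
By \eqref{eq:rec}, system \eqref{eq:system} is
\begin{equation}\label{eq:scheme}
\partial_tf+\B\,\partial_xf+E\,\D f=0 .
\end{equation}

\begin{lemma}\label{lem:order}
A closure has order $K\le n$ if and only if $\int Pr\,dv=0$ for all polynomials $P$ of degree less than $K$. In that case the moments $M_k=\int v^kf\,dv$ of a solution satisfy
\[
\partial_tM_k+\partial_xM_{k+1}-kEM_{k-1}=0,\qquad 0\le k<K .
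\]
\end{lemma}

\begin{proof}
The coefficient $z_m$ is the integral of $r$ against $\psi_me^{v^2/2}$, which is a polynomial of degree $m$. For the second claim, multiply the identity
\[
\partial_tf+v\partial_xf+E\partial_vf=\sqrt n\,(\partial_xu_N-Eu_N)\,r
\]
by $v^k$ and integrate.
\end{proof}

\begin{definition}\label{def:rate}
The growth rate $\mu(z)\in[0,\infty]$ is the infimum of the $\mu\ge0$ with the following property. There is a constant $C$, which may depend on $N$, $z$ and $\mu$, such that
\[
\|f(t)\|\le C\exp\Bigl(\mu\int_0^t\|E(s)\|_\infty\,ds\Bigr)\|f(0)\|,\qquad t\ge0,
\]
for every smooth real field $E(t,x)$ and every smooth solution $f$ of \eqref{eq:scheme}.
\end{definition}

Since $C$ is arbitrary, $\mu(z)$ does not depend on the norm chosen on $V_N$. The lower bounds below therefore cannot be avoided by changing the weight.

\section{Growth rate of a closure}\label{sec:rate}

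\subsection{Nodal form}

Write $r=qe^{-v^2/2}$ with $\deg q=n$. The operator $\B$ is multiplication by $v$ modulo $q$, so $q$ is a multiple of its minimal polynomial by a constant. Hence $\B$ is diagonalizable over $\R$ if and only if $r$ has $n$ distinct real zeros $v_1<\dots<v_n$. We then call the closure \emph{hyperbolic}, call the $v_j$ its \emph{nodes}, and put
\begin{equation}\label{eq:p}
r_j(v)=\frac{r(v)}{v-v_j},\qquad
p_j=\frac{r''(v_j)}{2r'(v_j)}=\sum_{i\ne j}\frac1{v_j-v_i}-v_j .
\end{equation}

\begin{lemma}\label{lem:nodal}
For a hyperbolic closure, $(r_j)$ is a basis of $V_N$ in which
\[
\B=\operatorname{diag}(v_j),\qquad \D_{ij}=\frac1{v_i-v_j}\quad(i\ne j),\qquad \D_{jj}=p_j .
\]
In particular $\D+\D^\top=2\operatorname{diag}(p_j)$. Moreover,
\begin{gather}
vr_j=v_jr_j+r,\qquad r_j'=\sum_i\D_{ij}r_i-r,\label{eq:nodal1}\\
\sum_jr_j=r'+vr,\qquad r''+(2n+1-v^2)r=2\sum_jp_jr_j .\label{eq:nodal2}
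\end{gather}
\end{lemma}

\begin{proof}
By Lagrange interpolation, $g=\sum_ig(v_i)r_i/r'(v_i)$ for every $g\in V_N$. The first identity in \eqref{eq:nodal1} is immediate. The function $r_j'+r$ lies in $V_N$, because its leading terms cancel. Its value at $v_i$ is $r'(v_i)/(v_i-v_j)$ for $i\ne j$, and $r''(v_j)/2$ for $i=j$. This proves the second identity, and the formulas for the matrices follow.

The functions
\[
r'+vr=q'e^{-v^2/2},\qquad r''+(2n+1-v^2)r=(q''-2vq'+2nq)e^{-v^2/2}
\]
also lie in $V_N$. Their values at $v_j$ are $r'(v_j)$ and $2p_jr'(v_j)$, which gives \eqref{eq:nodal2}.
\end{proof}

\subsection{Exact value of the growth rate}

\begin{proposition}\label{prop:rate}
If $z$ is hyperbolic, then $\mu(z)=\max_j|p_j|$. Otherwise $\mu(z)=\infty$.
\end{proposition}

\begin{proof}
Complex solutions may be used, since the system is real. Suppose $\mu(z)<\infty$. Taking $E=0$ and the Fourier modes $e^{\pm\ii x}$ shows that $e^{\ii t\B}$ is bounded for $t\in\R$. Hence $z$ is hyperbolic.

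Now let $z$ be hyperbolic and write $f=\sum y_jr_j$. By Lemma~\ref{lem:nodal},
\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\int_\T|y|^2\,dx=-\int_\T E\sum_jp_j|y_j|^2\,dx,
\end{equation}
so $\mu(z)\le\max|p_j|$.

For the converse, fix $j$ with $p_j\ne0$ and a smooth function $a_0$ on $\T$. Set
\[
E=-\operatorname{sign}(p_j)\cos(x-v_jt),\qquad a=a_0(x-v_jt)\,e^{t|p_j|\cos(x-v_jt)} .
\]
Then $\partial_ta+v_j\partial_xa+Ep_ja=0$. For an integer $k\geq1$, define
\[
y_j=a\,e^{\ii k(x-v_jt)},\qquad y_i=\frac{\ii Ea}{k(v_i-v_j)^2}\,e^{\ii k(x-v_jt)}\quad(i\ne j).
\]
This solves \eqref{eq:scheme} up to a residual that is $O(1/k)$ in $L^2$ on bounded time intervals. By \eqref{eq:energy} and Duhamel's formula, it is within $O(1/k)$ of the exact solution with the same data. Letting $k\to\infty$, any $\mu$ admissible in Definition~\ref{def:rate} satisfies $\|a(t)\|\le Ce^{\mu t}\|a_0\|$, with $C$ independent of $t$ and $a_0$. Concentrating $a_0$ at $0$ gives $e^{|p_j|t}\le Ce^{\mu t}$ for all $t\ge0$. Hence $\mu\ge|p_j|$.
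\end{proof}

The fields used in this proof have zero mean in $x$. For $z=0$, the differential equation of $He_n$ gives $p_j=-v_j/2$. The Petrov--Galerkin rate is therefore half the largest zero of $He_n$, which is asymptotic to $\sqrt n$. For the Galerkin closure, $r$ is a multiple of $\phi_n$, and all $p_j$ vanish.

\subsection{Location of the nodes}

\begin{lemma}\label{lem:nodes}
Let $z$ be hyperbolic, and let $\xi_1<\dots<\xi_n$ be the zeros of $\phi_n$. Then $|v_j-\xi_j|\le\mu(z)$ for all $j$. Consequently $\max|v_j|\le\sqrt{2n}+\mu(z)$, and $z^G$ is the only closure with growth rate zero.
\end{lemma}

\begin{proof}
Put $\delta_j=v_j-\xi_j$. Subtracting \eqref{eq:p} for the two closures gives
\[
p_j=-\delta_j-\sum_{i\ne j}\frac{\delta_j-\delta_i}{(v_j-v_i)(\xi_j-\xi_i)},
\]
and all the denominators are positive. Where $\delta_j$ is largest we get $\delta_j\le-p_j$, and where it is smallest we get $\delta_j\ge-p_j$. Finally, the $\xi_j$ are the eigenvalues of $\mathcal P_Nv$ on $V_N$, so $|\xi_j|\le\sqrt{2n}$ by \eqref{eq:osc}.
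\end{proof}

\section{Lower bounds for conservative closures}\label{sec:lower}

In this section $z$ is a hyperbolic closure of order $K\ge2$, and $\mu=\mu(z)$. For a polynomial or an exponential $P$, define $\ell[P]\in\R^n$ by $\ell[P]_j=\int Pr_j\,dv$. Let $\one=(1,\dots,1)^\top$. Integrating \eqref{eq:nodal1} against $P$ gives
\begin{equation}\label{eq:dual}
\ell[vP]=\B\,\ell[P]+\Bigl(\int Pr\Bigr)\one,\qquad
\D^\top\ell[P]=-\ell[P']+\Bigl(\int Pr\Bigr)\one .
\end{equation}

\subsection{Number of exact moments}

\begin{proposition}\label{prop:K}
We have $\mu\max_j|v_j|\ge(K-1)/2$. In particular $\mu\ge K/(10\sqrt n)$.
\end{proposition}

\begin{proof}
On polynomials of degree less than $K$, the terms $\int Pr$ in \eqref{eq:dual} vanish. The form $(P,Q)=\ell[P]\cdot\ell[Q]$ is a scalar product on these polynomials, since $\ell[P]=0$ means that $P$ integrates to zero against $Pe^{-v^2/2}\in V_N$. Let $|P|$ denote its norm, let $P_0,P_1,\dots$ be its monic orthogonal polynomials, and put $k=K-1$. By minimality of $P_k$,
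\[
|P_k|\le|vP_{k-1}|\le\max_j|v_j|\,|P_{k-1}| .
\]
By the second identity in \eqref{eq:dual},
\[
\ell[P_{k-1}]\cdot(\D+\D^\top)\,\ell[P_k]=-(P_{k-1},P_k')-(P_{k-1}',P_k)=-k|P_{k-1}|^2 .
\]
The left side is at most $2\mu|P_{k-1}||P_k|$ in absolute value, which proves the first claim.

If $\mu\le\sqrt n$, Lemma~\ref{lem:nodes} now gives $(1+\sqrt2)\sqrt n\,\mu\ge K/4$. Otherwise $\mu>K/\sqrt n$.
\end{proof}

\subsection{Logarithmic bound}

The next bound uses only the mass and momentum equations. They force the Laplace transform of $r$ to have a double zero at the origin. On the other hand, stability forces this transform to be large at distance $2\mu$ from the origin. A differential inequality limits how quickly the transition can occur.

\begin{proposition}\label{prop:log}
We have $\mu\ge\log n/(72\sqrt n)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:K}, $\mu>0$, and we may assume $\mu\le1$. Put $\Lambda=3\sqrt n$, so that $\max|v_j|\le\Lambda$ by Lemma~\ref{lem:nodes}. For $0\le s\le2\mu$, set
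\[
F(s)=\int re^{sv}\,dv,\qquad \ell(s)=\ell[e^{sv}] .
\]
Then $F(0)=F'(0)=0$. Also $\ell(s)\ne0$, since $\int\psi_0e^{sv}\,dv>0$. From \eqref{eq:dual} and \eqref{eq:nodal2},
\begin{align}
\ell'&=\B\ell+F\one,& F''&=(s^2+2n+1)F-2\,p\cdot\ell,\label{eq:ode}\\
(\D^\top+s)\ell&=F\one,& \one\cdot\ell&=F'-sF .\label{eq:alg}
\end{align}
Let $G=|F'|+\Lambda|F|$ and $\gamma=G/|\ell|$. These are Lipschitz functions, and $\gamma(0)=0$.

At $s=2\mu$, take the scalar product of the first identity in \eqref{eq:alg} with $\ell$. Since $s\le\Lambda$, this gives
\[
\mu|\ell|^2\le\ell\cdot(\D^\top+s)\ell=F(F'-sF)\le G^2/\Lambda .
\]
Hence there is a first point $s_*\le2\mu$ at which $\gamma(s_*)=\sqrt{\mu\Lambda}$. On $[0,s_*]$ we have $\gamma\le\Lambda$.

Since $s^2+2n+1\le\Lambda^2$ and $2|p|\le\mu\Lambda$, equations \eqref{eq:ode} give, almost everywhere,
\[
G'\le\Lambda G+\mu\Lambda|\ell|,\qquad |\ell'|\le\Lambda|\ell|+G .
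\]
Therefore, on $[0,s_*]$,
\[
\gamma'\le\mu\Lambda+2\Lambda\gamma+\gamma^2\le\mu\Lambda+3\Lambda\gamma .
\]
Gr\"onwall's lemma yields $\sqrt{\mu\Lambda}\le\mu e^{6\Lambda\mu}$. Thus $e^{12\Lambda\mu}\ge\Lambda/\mu\ge\sqrt n$, which is the claim.
\end{proof}

\section{Stable conservative closures}\label{sec:upper}

\subsection{Perturbation of a weighted Galerkin closure}

Let $w$ be either $e^{\theta v^2}$ with $0<\theta\le1/2$, or $(1+v^2)^7$. Let $(\chi_m)$ be the Gram--Schmidt orthonormalization of $(\psi_m)$ in $L^2(w\,dv)$. The closure defined by $\chi_n$ is the Galerkin method for this weight. We shall make it conservative by subtracting a small function $b\in V_N$ with the same first moments as $\chi_n$. The transport matrix is then no longer symmetric for the weight $w$. As it multiplies the unbounded operator $\partial_x$, a new exact symmetrizer is needed.

\begin{lemma}\label{lem:perturb}
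Let $\Lambda\ge1$ and $\mu_0\ge0$ be such that, for all $g\in V_N$,
\[
\|vg\|_w\le\Lambda\|g\|_w,\qquad\|g'\|_w\le\Lambda\|g\|_w,\qquad\Bigl|\int w'g^2\,dv\Bigr|\le2\mu_0\|g\|_w^2 .
\]
Let $b\in V_N$ satisfy $\eta:=4\sqrt n\,\Lambda^2\|b\|_w\le1/2$, and consider the closure defined by $\chi_n-b$. There is a scalar product $(\cdot,\cdot)_*$ on $V_N$ for which $\B$ is symmetric and
\[
(1-\eta)|g|_*\le\|g\|_w\le(1+\eta)|g|_*,\qquad
|(\D g,g)_*|\le(\mu_0+5\Lambda\eta)\,|g|_*^2 .
\]
Consequently, every smooth solution of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:stab}
\|f(t)\|_w\le\frac{1+\eta}{1-\eta}\exp\Bigl((\mu_0+5\Lambda\eta)\int_0^t\|E\|_\infty\,ds\Bigr)\|f(0)\|_w .
\end{equation}
\end{lemma}

\begin{proof}
Operator norms refer to $\|\cdot\|_w$. Put $\epsilon=\|b\|_w$, and let $\Pi_0,\B_0,\D_0$ correspond to $b=0$. Then $\Pi_0$ is an orthogonal projection, $\B_0$ is symmetric, $\|\D_0\|\le\Lambda$, and $(\D_0g,g)_w=-\frac12\int w'g^2$. Since $\Pi g-\Pi_0g=(g,\chi_n)_w\,b$,
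\[
\|\B-\B_0\|\le\Lambda\epsilon,\qquad\|\D-\D_0\|\le\Lambda\epsilon .
\]

The unperturbed closure is hyperbolic, and its functions $r_j$ are orthogonal eigenvectors of $\B_0$. After they are normalized, the entries $(i,j)$ and $(j,i)$ of $\D_0$ still have product $-(v_i-v_j)^{-2}$, by Lemma~\ref{lem:nodal}. Each entry is at most $\Lambda$ in absolute value. Hence the eigenvalues of $\B_0$ are at least $1/\Lambda$ apart.

On the circle of radius $1/(2\Lambda)$ around the $j$th eigenvalue, the resolvent of $\B_0$ has norm at most $2\Lambda$. As $\Lambda\epsilon\le1/(4\Lambda)$, the resolvent of $\B$ has norm at most $4\Lambda$ there. The corresponding Riesz projections satisfy
\[
\|R_j-R_j^0\|\le\frac1{2\Lambda}\cdot4\Lambda\cdot\Lambda\epsilon\cdot2\Lambda=4\Lambda^2\epsilon<1 .
\]
So $R_j$ has rank one. It is real, because $\B$ is real and the circle is invariant under conjugation. Its range is thus an eigenspace of $\B$ for a real eigenvalue $\lambda_j$.

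Set $S=\sum_jR_jR_j^0$. Then $S-I=\sum_j(R_j-R_j^0)R_j^0$, and the Cauchy--Schwarz inequality gives $\|S-I\|\le\eta$. The operator $S^{-1}\B S=\sum_j\lambda_jR_j^0$ is symmetric. Furthermore,
\[
S^{-1}\D S-\D_0=S^{-1}\bigl((\D-\D_0)S+\D_0(S-I)-(S-I)\D_0\bigr)
\]
has norm at most $3\Lambda\epsilon+4\Lambda\eta\le5\Lambda\eta$. The norm $|g|_*=\|S^{-1}g\|_w$ therefore has the stated properties. Estimate \eqref{eq:stab} follows from
\[
\frac12\frac d{dt}\int|f|_*^2\,dx=-\int E\,(\D f,f)_*\,dx .\qedhere
\]
\end{proof}

\subsection{Optimal growth rate}

Take $w=e^{\theta v^2}$, and put $\beta=\sqrt{1-\theta}$ and $\kappa=1-2\theta$. Then $\chi_m=\beta^{1/2}\phi_m(\beta v)e^{-\theta v^2/2}$. By \eqref{eq:gen},
\begin{equation}\label{eq:genchi}
\sum_{m\ge0}\frac{\chi_m(v)\zeta^m}{\sqrt{m!}}=\beta^{1/2}\pi^{-1/4}\exp\Bigl(-\tfrac12(v-\sqrt2\beta\zeta)^2+\tfrac12\kappa\zeta^2\Bigr).
\end{equation}
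Every $g\in V_N$ can be written as $u(\beta v)e^{-\theta v^2/2}$ with $u\in V_N$. Applying \eqref{eq:osc} to $u$ gives
\begin{equation}\label{eq:gaussbounds}
\|vg\|_w\le\frac{\sqrt{2n}}{\beta}\|g\|_w,\qquad
\|g'\|_w\le\Bigl(\beta+\frac\theta\beta\Bigr)\sqrt{2n}\,\|g\|_w .
\end{equation}
Since $w'=2\theta vw$, Lemma~\ref{lem:perturb} applies with
\begin{equation}\label{eq:gaussconst}
\Lambda=3\sqrt n,\qquad\mu_0=2\theta\sqrt n,\qquad\eta=36\,n^{3/2}\|b\|_w .
\end{equation}

\begin{theorem}[Stability versus conservation]\label{thm:main}
Let $2\le K\le n$. Every closure of order $K$ satisfies
\[
\mu(z)\ge\frac1{82}\,\frac{K+\log n}{\sqrt n} .
\]
Conversely, let $\theta=\min\{1/2,\,(2K+10\log n)/n\}$ and $w=e^{\theta v^2}$. There is a closure of order $K$ whose solutions satisfy, for every smooth field $E$,
\[
\|f(t)\|\le\|f(t)\|_w\le3\exp\Bigl(20\,\frac{K+\log n}{\sqrt n}\int_0^t\|E\|_\infty\,ds\Bigr)\|f(0)\|_w .
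\]
In particular \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
The lower bound follows from Propositions~\ref{prop:rate}, \ref{prop:K} and \ref{prop:log}, on writing $82\mu=10\mu+72\mu$.

If $\theta=1/2$, then $\chi_n=\psi_n$ already defines a closure of order $n$, and we take $b=0$.

If $\theta<1/2$, then $n>20\log n$, so $n\ge90$. For a polynomial $P$ of degree less than $K$, put $c_m=\int P\chi_m\,dv$. The technical Lemma~\ref{lem:tail} gives
\[
\sum_{m\ge n}c_m^2\le3\cdot4^Ke^{-\theta n}\sum_{m\ge0}c_m^2\le3n^{-10}\sum_{m\ge0}c_m^2 .
\]
Hence $|c_n|\le3n^{-5}(\sum_{m\le N}c_m^2)^{1/2}$. The map $\sum_{m\le N}c_m\chi_m\mapsto c_n$ is therefore a well-defined linear form on a subspace of $V_N$, of norm at most $3n^{-5}$. Let $b$ be its Riesz representative. Then $\|b\|_w\le3n^{-5}$ and $\int Pb\,dv=\int P\chi_n\,dv$ for all such $P$. By Lemma~\ref{lem:order}, $\chi_n-b$ defines a closure of order $K$.

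In both cases \eqref{eq:gaussconst} gives $\eta\le1/2$ and $5\Lambda\eta\le n^{-1/2}$. So \eqref{eq:stab} holds with a prefactor at most $3$ and a rate at most $(4K+20\log n+1)/\sqrt n$.
\end{proof}

\subsection{Two closures of order three}

For mass, momentum and energy, the correction $b$ can be taken to be the first three terms of the AW expansion of $\chi_n$.

\begin{theorem}[Explicit closure]\label{thm:explicit}
Let $\theta=4\log n/n$ and $w=e^{\theta v^2}$. Define
\begin{equation}\label{eq:zstar}
z^\star_0=z^\star_1=z^\star_2=0,\qquad
z^\star_m=\Bigl(\frac{1-2\theta}{1-\theta}\Bigr)^{(n-m)/2}z^G_m\quad(3\le m\le N).
\end{equation}
For all sufficiently large $n$, Lemma~\ref{lem:perturb} applies to $z^\star$ with $\|b\|_w\le Cn^{-3}$, and
\[
\|f(t)\|\le\|f(t)\|_w\le(1+Cn^{-3/2})\exp\Bigl(\frac{9\log n}{\sqrt n}\int_0^t\|E\|_\infty\,ds\Bigr)\|f(0)\|_w .
\]
Moreover,
\begin{equation}\label{eq:polybound}
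\|g\|_w\le3\|\jv^{12}g\|,\qquad g\in V_N .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\theta\le1/4$. Comparing \eqref{eq:genchi} with \eqref{eq:gen} gives $\chi_n=\sum_m\alpha_m\psi_m$, where the sum is over $m=n-2k\ge0$ and
\begin{equation}\label{eq:alpha}
\alpha_m=2^{1/4}\beta^{1/2}\sqrt{\frac{n!}{m!}}\,\frac{(\kappa/2)^k}{k!}\,(\sqrt2\beta)^m .
\end{equation}
Thus $\alpha_m/\alpha_n=(\kappa/\beta^2)^kz^G_m$. So $z^\star$ is the closure defined by $\chi_n-b$, with $b=\sum_{m\le2}\alpha_m\psi_m$.

We have $n!\le n^m(2k)!$ and $(2k)!\le4^k(k!)^2$. For $m\le2$, it follows that
\[
\alpha_m^2\le Cn^2\kappa^{n}\le Cn^2e^{-2\theta n}=Cn^{-6}.
\]
As $\|\psi_m\|_w\le1$, we get $\|b\|_w\le Cn^{-3}$. By \eqref{eq:gaussconst}, $\eta\le Cn^{-3/2}$ and $\mu_0+5\Lambda\eta\le8\log n/\sqrt n+C/n$. The stability estimate is now \eqref{eq:stab}.

By \eqref{eq:gaussbounds}, $\|vg\|_w^2\le\frac83n\|g\|_w^2$. So the set $\{v^2\le3n\}$ carries at least one ninth of $\|g\|_w^2$. On this set, concavity of the logarithm gives
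\[
\log(1+v^2)\ge\frac{v^2\log n}{3n}=\frac{\theta v^2}{12}.
\]
Hence $w\le(1+v^2)^{12}$ there, and \eqref{eq:polybound} follows.
\end{proof}

\begin{remark}\label{rem:deletion}
The first entries of $z^G$ are exponentially small, but so is the $L^2$ norm of the corresponding function $r$. For $\theta=0$, formula \eqref{eq:alpha} shows that $\alpha_1$ has size $n^{1/4}$ for odd $n$, and that $\alpha_2$ has size $n^{3/4}$ for even $n$. Deleting these entries without the geometric factor is therefore not a small perturbation in $L^2$.
\end{remark}

The second closure has a bounded growth rate in a fixed norm that controls the density.

\begin{proposition}\label{prop:poly}
Let $w=(1+v^2)^7$. Let $z^\circ$ be the Galerkin closure for this weight, with its first three entries replaced by zero. For all sufficiently large $n$, Lemma~\ref{lem:perturb} applies to $z^\circ$ with $\mu_0+5\Lambda\eta\le C$.
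\end{proposition}

\begin{proof}
For $g\in V_N$, apply \eqref{eq:osc} to the real and imaginary parts of $(v+\ii)^7g$, which lie in $V_{N+7}$. This bounds $\|vg\|_w$ and $\|g'\|_w$ by $(\sqrt{2N+15}+7)\|g\|_w$. So we may take $\Lambda=3\sqrt n$ for large $n$. Since $|w'|\le7w$, we may take $\mu_0=7/2$.

For $m\le2$, the coefficient of $\psi_m$ in $\chi_n$ is $(\chi_n,y_m)_w$, where $y_m=\psi_me^{v^2/2}/w$. This rational function is $O(|v|^{-12})$ at infinity, so it belongs to $\mathcal H^{11}$. As $\chi_n$ is orthogonal to $V_N$, \eqref{eq:approx} gives
\[
|(\chi_n,y_m)_w|\le\|y_m-\mathcal P_Ny_m\|_w\le C\|y_m-\mathcal P_Ny_m\|_{\mathcal H^7}\le Cn^{-2}.
\]
Hence $\|b\|_w\le Cn^{-2}$, $\eta\le Cn^{-1/2}$ and $\Lambda\eta\le C$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Petrov--Galerkin and Galerkin methods belong to one family of last-column closures. Within this family, the growth rate equals the largest Stieltjes force acting on the nodes. The smallest rate compatible with $K\ge2$ exact moment equations is of order $(K+\log N)/\sqrt N$. For the three physical conservation laws and large $N$, the explicit closure \eqref{eq:zstar} has the optimal order and the same sparsity as the Galerkin method.

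The lower bounds concern closures of the form \eqref{eq:system}, with prescribed fields and a continuous space variable. They do not address filters, nonlinear closures or moving bases. We have not optimized the constants or the thresholds on $N$, and we have not studied time discretization.

\appendix

\section{Technical lemmas}\label{app:lemmas}

In both lemmas $w=e^{\theta v^2}$, and $\beta$, $\kappa$, $\chi_m$ are as in \eqref{eq:genchi}.

\subsection{Tail estimate}

The proof takes place in the Bargmann--Fock space, which is also used in \cite{DaiGram}.

\begin{lemma}\label{lem:tail}
Let $0<\theta\le1/2$, let $P$ be a real polynomial of degree less than $K$, and put $c_m=\int P\chi_m\,dv$. Then
\[
\sum_{m\ge n}c_m^2\le3\cdot4^Ke^{-\theta n}\sum_{m\ge0}c_m^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:genchi}, $\sum_mc_m\zeta^m/\sqrt{m!}=\widetilde P(\zeta)e^{\kappa\zeta^2/2}$ for a polynomial $\widetilde P$ of degree less than $K$. Monomials are orthogonal for the weight $e^{-\lambda|\zeta|^2}$. So, for $\lambda>\kappa$,
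\[
I(\lambda):=\sum_{m\ge0}\lambda^{-m-1}c_m^2
=\frac1\pi\int_{\R^2}|\widetilde P(x+\ii y)|^2e^{-(\lambda-\kappa)x^2-(\lambda+\kappa)y^2}\,dx\,dy .
\]
Put $Y=(\sqrt{2\theta}\,x,\sqrt{2-2\theta}\,y)$ and $Q(Y)=\widetilde P(x+\ii y)$. For $\lambda=1$ the Gaussian factor is $e^{-|Y|^2}$. For $\lambda=1-\theta$ it is at most $e^{-|Y|^2/2}$, because $2-3\theta\ge1-\theta$.

Mehler's formula gives $\sum_m4^{-m}\phi_m(x)^2=4(15\pi)^{-1/2}e^{-3x^2/5}$. The function $Qe^{-|Y|^2/2}$ is a combination of products $\phi_{m_1}\phi_{m_2}$ with $m_1+m_2<K$. By the Cauchy--Schwarz inequality,
\[
|Q(Y)|^2e^{-|Y|^2}\le4^{K-1}\,\frac{16}{15\pi}\,e^{-3|Y|^2/5}\int_{\R^2}|Q|^2e^{-|Y'|^2}\,dY' .
\]
Multiply by $e^{|Y|^2/2}$ and integrate. This gives $I(1-\theta)\le\frac83\,4^KI(1)$. It remains to note that $\sum_{m\ge n}c_m^2\le e^{-\theta n}I(1-\theta)$.
\end{proof}

\subsection{Oscillation estimate}

\begin{lemma}\label{lem:oscillation}
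Let $\theta$ and $b$ be as in Theorem~\ref{thm:explicit}, with $n$ large. For every $\Psi\in C^6(\R)$ that is bounded together with its derivatives up to order six,
\[
\Bigl|\int(\chi_n-b)\Psi\,dv\Bigr|\le Cn^{-3}\|\Psi\|_\infty+Cn^{1/4}\theta^3\|\Psi^{(6)}\|_\infty .
\]
\end{lemma}

\begin{proof}
We have $\|b\|_{L^1}\le Cn^{-3}$ and $\|\chi_n\|_{L^1}\le(\pi/\theta)^{1/4}\le Cn^{1/4}$. Let $\mathcal G$ be convolution with the centered Gaussian density of variance $\theta/\kappa$, and put $a^2=1+\theta/\kappa=\beta^2/\kappa$. Applying $\mathcal G$ to \eqref{eq:genchi} and comparing with \eqref{eq:gen} gives
\[
\mathcal G\chi_n=\beta^{1/2}a^{-1}\kappa^{n/2}\phi_n(v/a).
\]
Since $\kappa^{n/2}\le n^{-4}$ and $\|\phi_n\|_{L^1}\le C\sqrt n$, we obtain $\|\mathcal G\chi_n\|_{L^1}\le Cn^{-3}$.

Now write
\[
\Psi=\mathcal G(3-3\mathcal G+\mathcal G^2)\Psi+(I-\mathcal G)^3\Psi .
\]
The first term contributes at most $7\|\mathcal G\chi_n\|_{L^1}\|\Psi\|_\infty$ to $|\int\chi_n\Psi|$. The second is bounded uniformly by $(\theta/2\kappa)^3\|\Psi^{(6)}\|_\infty$.
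\end{proof}

\section{Application to the VP system}\label{app:vp}

For a function $g$ on $\T^d\times\R^d$, put $\rho[g]=\int g\,dv$ and $E[g]=\nabla\Delta^{-1}(\rho[g]-\bar\rho[g])$, where $\bar\rho[g]$ is the mean of $\rho[g]$. The VP system is
\begin{equation}\label{eq:vp}
\partial_tf+v\cdot\nabla_xf+E\cdot\nabla_vf=0,\qquad E=E[f].
\end{equation}
Let $W_h$ be the range of $\Q\mathcal P_N$, and let $h=\max(J^{-1},n^{-1/2})$. Denote by $\B_i$ and $\D_i$ the operators $\B$ and $\D$ acting on the $i$th component of $v$. The Fourier--Hermite scheme is the following differential equation in $W_h$:
\begin{equation}\label{eq:fh}
\partial_tf_h+\sum_i\B_i\partial_{x_i}f_h+\Q\sum_iE_{h,i}\D_if_h=0,\qquad E_h=E[f_h].
\end{equation}

\subsection{Conservation and stability}

\begin{proposition}\label{prop:cons}
For a closure of order three, \eqref{eq:fh} conserves
\[
\iint f_h,\qquad\iint vf_h,\qquad\frac12\iint|v|^2f_h+\frac12\int|E_h|^2 .
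\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:order}, $\B_i$ and $\D_i$ act like $v_i$ and $\partial_{v_i}$ when tested against polynomials of degree at most two. With $j_h=\int vf_h\,dv$, we obtain $\partial_t\rho[f_h]+\nabla\cdot j_h=0$ and
\[
\frac d{dt}\int j_h=\int E_h\,\rho[f_h],\qquad\frac d{dt}\,\frac12\iint|v|^2f_h=\int E_h\cdot j_h .
\]
The first right side vanishes by the Poisson equation. The second equals $-\frac d{dt}\frac12\int|E_h|^2$, by the Poisson and continuity equations.
\end{proof}

From now on the closure is $z^\star$ or $z^\circ$, and $n$ is large. We equip $W_h$ with the norm $|\cdot|_*$ obtained by taking the $d$th tensor power of the norm of Lemma~\ref{lem:perturb} and integrating in $x$. It is equivalent, uniformly in $n$, to the $L^2$ norm with weight $\prod_iw(v_i)$. The projection $\Q$ is orthogonal for it, so the energy estimate of Lemma~\ref{lem:perturb} carries over to \eqref{eq:fh}.

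\begin{proposition}\label{prop:nonlinear}
Let $d=1$, $z=z^\star$ and $\delta_n=n^{-1/4}(\log n)^{3/4}$. There is an absolute constant $C$ with the following property. For every $J$ and every initial datum in $W_h$, with $Y=\|f_h(0)\|_w$, the solution exists as long as $C\delta_nYt<1$, and
\[
\|f_h(t)\|\le\frac{(1+Cn^{-3/2})\,Y}{1-C\delta_nYt}.
\]
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|E_h\|_\infty\le C\|\rho[f_h]\|\le C\theta^{-1/4}|f_h|_*$. Hence
\[
\frac d{dt}|f_h|_*\le\frac{9\log n}{\sqrt n}\|E_h\|_\infty|f_h|_*\le C\delta_n|f_h|_*^2 .
\]
Integrate, and use the norm equivalence of Lemma~\ref{lem:perturb} with $\eta\le Cn^{-3/2}$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:conv}
Consider either of the following two cases:
\begin{enumerate}
\item[(a)] $d=1$, $z=z^\star$, $J\ge\sqrt n$, and $\sigma=12$;
\item[(b)] $d\ge1$, $z=z^\circ$, $J\le n$, and $\sigma=7d$.
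\end{enumerate}
Let $m\ge\sigma+d+3$ be an integer, and let $f\in C^1([0,t_*];\mathcal H^m)$ solve \eqref{eq:vp}. Take $f_h(0)=\Q\mathcal P_{N-1}f(0)$. For $h$ small enough, the solution of \eqref{eq:fh} exists on $[0,t_*]$, conserves mass, momentum and energy, and satisfies
\[
\sup_{0\le t\le t_*}\bigl(\|f_h-f\|+\|E_h-E\|\bigr)\le Ch^{m-\sigma-2}.
\]
The constant $C$ and the threshold on $h$ depend only on $f$, $t_*$, $m$ and $d$.
\end{theorem}

\begin{proof}
Conservation is Proposition~\ref{prop:cons}. Put $\varepsilon=h^{m-\sigma-2}$, so that $\varepsilon\le h^{d+1}$. In both cases,
\[
\|g\|\le C|g|_*\le C'\|\jv^\sigma g\|,\qquad g\in W_h,
\]
where we use \eqref{eq:polybound} in case (a).

\emph{Step 1: error equation.} Let $f^*=\Q\mathcal P_{N-1}f$, $e=f_h-f^*$ and $\delta E=E_h-E$. Since $f^*$ has degree at most $N-1$ in each velocity component, $\B_if^*=v_if^*$ and $\D_if^*=\partial_{v_i}f^*$. Therefore $e(0)=0$ and
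\begin{equation}\label{eq:err}
\partial_te+\sum_i\B_i\partial_{x_i}e+\Q\sum_iE_{h,i}\D_ie=-\Q(\delta E\cdot\nabla_vf^*)-\mathcal R,
\end{equation}
where
\[
\mathcal R=\Q(\partial_t+v\cdot\nabla_x+E\cdot\nabla_v)(f^*-f)
\]
belongs to $W_h$ by \eqref{eq:vp}. By Sobolev's inequality, the quantities $\|E\|_\infty$, $\|E[f^*]\|_\infty$ and $\sup_x\|\jv^\sigma\nabla_vf^*\|_{L^2_v}$ are bounded. By \eqref{eq:approx},
\[
\|\jv^\sigma\mathcal R\|+\|f^*-f\|+\|E[f^*-f]\|\le C\varepsilon .
\]
In particular $\|\delta E\|\le\|E[e]\|+C\varepsilon$. The energy estimate for \eqref{eq:err} gives
\begin{equation}\label{eq:gron}
\frac d{dt}|e|_*\le C\bigl(1+\|E[e]\|_\infty\bigr)|e|_*+C\|E[e]\|+C\varepsilon .
\end{equation}
It suffices to prove $|e|_*+\|E[e]\|\le C\varepsilon$. Such a bound also prevents blow-up of the differential equation \eqref{eq:fh}.

\emph{Step 2: case (b).} The inverse of the weight is integrable, so $\|E[e]\|\le C|e|_*$. As $E[e]$ is a trigonometric polynomial of degree at most $J$, and $J\le h^{-2}$, we have $\|E[e]\|_\infty\le Ch^{-d}|e|_*$. As long as $|e|_*\le h^d$, \eqref{eq:gron} and Gr\"onwall's lemma give $|e|_*\le C\varepsilon\le Ch^{d+1}$. For small $h$, this bound persists up to $t_*$ by continuity.

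\emph{Step 3: case (a).} Here $h=n^{-1/2}$ and $\varepsilon\le1/n$. The weight gives only
\begin{equation}\label{eq:L1}
\int\|g(\cdot,v)\|_{L^2_x}\,dv\le Cn^{1/4}\|g\|_w ,
\end{equation}
so the low frequencies of the density need a separate estimate. We work on an interval $[0,t_1]$ on which $|e|_*\le n^{-3/4}$. There $\|E[e]\|_\infty\le C$ by \eqref{eq:L1}.

Fix $t\le t_1$ and an integer $k$ with $1\le|k|\le n^{1/4}$. Let $X(t;s,x,v)$ be the position at time $t$ of the characteristic of the exact field $E$ that passes through $(x,v)$ at time $s$. Set $\Phi(s,x,v)=e^{-\ii kX(t;s,x,v)}$. Since $E$ is bounded in $H^{16}(\T)$, the derivatives of the flow of orders one to seven are bounded uniformly in $(x,v)$. Thus
\[
\|\partial_{x,v}^c\Phi\|_\infty\le Cn^{|c|/4},\qquad|c|\le7 .
\]
The function $\Phi$ is constant along characteristics, so
\begin{equation}\label{eq:duality}
\widehat\rho_k(t):=\int\rho[e(t)]\,e^{-\ii kx}\,dx=\int_0^t\!\iint\Phi\,(\partial_s+v\partial_x+E\partial_v)e\,dx\,dv\,ds .
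\end{equation}

Let $\tau(s,x)=(ve,\chi_n)_w$, so that $\|\tau\|\le C\sqrt n\,|e|_*$. Since $\partial_ve+ve\in V_N$, we have
\[
(v-\B)e=\tau(\chi_n-b),\qquad(\partial_v-\D)e=-\tau(\chi_n-b).
\]
Equation \eqref{eq:err} becomes
\begin{align*}
(\partial_s+v\partial_x+E\partial_v)e={}&(\partial_x\tau-E\tau)(\chi_n-b)+(I-\Q)(E\,\D e)\\
&-\Q\bigl(\delta E\,(\D e+\partial_vf^*)\bigr)-\mathcal R .
\end{align*}
We test the four terms against $\Phi$, using \eqref{eq:L1} and $\|\D e\|_w\le C\sqrt n\,|e|_*$.

For the first term, integrate by parts in $x$ and apply Lemma~\ref{lem:oscillation} to $\Phi$ and $\partial_x\Phi$. The contribution is at most
\[
C\sqrt n\,\bigl(n^{-11/4}+n^{2}\theta^3\bigr)|e|_*\le C|e|_* .
\]
For the second term, $\sup_v\|(I-\Q)\Phi\|_{L^2_x}\le CJ^{-3}n^{3/4}\le Cn^{-3/4}$. Its contribution is therefore at most $C|e|_*$. For the third term,
\[
\|\Q\Phi\|_\infty\le1+CJ^{-1/2}\|\partial_x\Phi\|_\infty\le C,
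\]
so its contribution is at most $C\|\delta E\|(n^{3/4}|e|_*+1)\le C\|\delta E\|$. The last term contributes at most $C\|\jv\mathcal R\|\le C\varepsilon$.

With $U=|e|_*+\|E[e]\|$, identity \eqref{eq:duality} now gives
\[
\max_{1\le|k|\le n^{1/4}}|\widehat\rho_k(t)|\le C\int_0^t(U+\varepsilon)\,ds .
\]
We have $\|E[e]\|^2=(2\pi)^{-1}\sum_{k\ne0}|\widehat\rho_k|^2/k^2$, and $\sum k^{-2}$ is finite. By \eqref{eq:L1}, the frequencies $|k|>n^{1/4}$ contribute at most $n^{-1/2}\|\rho[e]\|^2\le C|e|_*^2$. Hence
\[
\|E[e(t)]\|\le C|e(t)|_*+C\int_0^t(U+\varepsilon)\,ds .
\]
Together with \eqref{eq:gron}, this yields $U(t)\le C\int_0^t(U+\varepsilon)\,ds$. By Gr\"onwall's lemma, $U\le C\varepsilon\le C/n$. For large $n$ this improves the assumption $|e|_*\le n^{-3/4}$, so we may take $t_1=t_*$.
\end{proof}

\end{document}
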